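# An Asymptotically Optimal Symmetric ADMM for Multi-Block Separable Convex Programming with Independently Sampled Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**
Many extensions of the alternating direction method of multipliers (ADMM) to $p$-block separable convex programming have an $O(1/t)$ rate, but such bounds do not say how many subproblems must be solved. We determine this number, with its sharp leading constant, for methods that draw their blocks independently from a fixed distribution. Suppose that some optimal multiplier has norm at most $R$, and that the optimal contributions of the blocks to the constraint lie within total Euclidean distance $D$ of a known splitting of its right-hand side. Measure accuracy by the objective error plus $R$ times the constraint violation. For fixed $p$ and $T\to\infty$, the minimax expected error after $T$ subproblems, over problems of all dimensions, is $(1+o(1))\sqrt{p(p-1)}\,RD/T$. After a start-up phase of length $o(T)$, it is attained by a symmetric ADMM without proximal terms, with suitably averaged iterates. We also find the constant and the unique optimal sampling distribution when the blocks have different scales. No other rule for choosing blocks, even an adaptive or randomized one, can asymptotically save more than half of the subproblems. For strongly convex blocks, we prove the corresponding sharp $1/T^2$ result for the squared distance to the optimal contributions.

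**Keywords** Convex programming; Alternating direction method of multipliers; Random block selection; Lower bound; Complexity

**AMS subject classifications** 65K10; 90C25; 90C60

## 1 Introduction

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbf 1$ for the vector of ones, and $\mathbb E$ for expectation. Inequalities, minima and roundings of vectors are taken componentwise.

For $p\ge2$, the problem under study is

$$\min\Big\{f(x)=\sum_{i=1}^pf_i(x_i)\ \Big|\ r(x)=\sum_{i=1}^pA_ix_i-b=0,\ x\in\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_p\Big\},\tag{1.1}$$

where $f_i:\mathbb R^{m_i}\to\mathbb R$ is convex, $\mathcal X_i$ is closed and convex, $A_i\in\mathbb R^{n\times m_i}$ and $b\in\mathbb R^n$. We assume that the Lagrangian $f(x)-\langle\lambda,r(x)\rangle$ has a saddle point $(x^*,\lambda^*)$. Fix a splitting $b=\sum_ib_i$, which serves as an initial guess, and put

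$$u_i(x_i)=A_ix_i-b_i,\qquad y_i=u_i(x_i^*).$$

Thus $\sum_iy_i=0$. Methods of ADMM type access (1.1) through the subproblems

$$\arg\min\Big\{f_i(x_i)+\frac\beta2\|u_i(x_i)-z\|^2\ \Big|\ x_i\in\mathcal X_i\Big\},\qquad z\in\mathbb R^n,\ \beta>0,\tag{1.2}$$

which we assume to be solvable.

For $p=2$, the symmetric ADMM [14, 15] updates the multiplier after each subproblem, with step sizes $\tau$ and $s$. For $p\ge3$, even the ordinary Gauss–Seidel ADMM can diverge [10]. Bai, Li and Zhang [4] (see also [3]) carried the symmetric scheme over to this case by treating $p-1$ blocks in parallel, with a proximal coefficient larger than $p-2$. They obtained an ergodic $O(1/t)$ rate on a large domain of step sizes. Other convergent schemes come from graph splittings [5, 6] and multi-timescale updates [21]. Randomized primal-dual methods sample one block per step and reach the rate $O(1/t)$ in expectation [1, 7, 13], or $O(1/t^2)$ under strong convexity [7, 20].

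Enlarging step sizes and reducing proximal terms are both meant to save subproblems, but little is known about the limit of such savings. For sums of Lipschitz functions, a dual form of (1.1), Woodworth and Srebro [19] found the order of the proximal oracle complexity and showed that randomization gains a factor of order $\sqrt p$. Lan and Zhou [16] proved lower bounds for gradient methods that sample from a fixed distribution. These results leave constant factors open. Sharp constants are known for several deterministic problems with one or two oracles [9, 11, 17], but we know of none for randomized multi-block splitting. This leads to the question: **how many subproblems does a randomized splitting method need, and can a symmetric ADMM attain this number?**

Let $D_1,\dots,D_p>0$ be scales for the blocks, and define

$$S=\sum_jD_j^2,\quad w_i=\frac{D_i^2}S,\quad d_i=D_i\sqrt{1-w_i},\quad \Gamma=\sum_id_i,\quad \pi_i^*=\frac{d_i}\Gamma.$$

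We consider the problems that have a saddle point with

$$\|\lambda^*\|\le R,\qquad\|y\|_D^2:=\sum_i\frac{\|y_i\|^2}{D_i^2}\le1.\tag{1.3}$$

If all $D_i$ equal $D$, then $\Gamma=\sqrt{p(p-1)}\,D$.

Our scheme keeps a multiplier $\lambda$ and targets $v_1,\dots,v_p$ with zero sum. Given $x^0\in\mathcal X$, set $\lambda^0=0$ and $v_j^0=u_j(x_j^0)-w_jr(x^0)$. At step $k$, draw $i=i_k$ independently from $\pi^*$, put $\beta_i=R/d_i$, and compute

$$\begin{cases}\tilde x^k\in\arg\min\big\{f_i(x_i)-\langle\lambda^{k-1},u_i(x_i)\rangle+\frac{\beta_i}2\|u_i(x_i)-v_i^{k-1}\|^2\mid x_i\in\mathcal X_i\big\},\\[2pt] \delta^k=u_i(\tilde x^k)-v_i^{k-1},\\[2pt] \lambda^k=\lambda^{k-1}-\beta_i\delta^k,\\[2pt] v_i^k=v_i^{k-1}+\delta^k,\qquad v_j^k=v_j^{k-1}-\dfrac{w_j}{1-w_i}\,\delta^k\quad(j\ne i).\end{cases}\tag{1.4}$$

For $p=2$ and alternating blocks, (1.4) is the symmetric ADMM with $\tau=s=1$, that is, the Peaceman–Rachford method.

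The paper makes three contributions. All asymptotic statements concern a fixed number of blocks, fixed parameters, and the worst case over all dimensions.

1. With a short start-up phase and a new averaging rule, (1.4) makes the expectation of $f(x)-f(x^*)+R\|r(x)\|$ at most $(1+o(1))R\Gamma/T$ after $T$ subproblems.
2. No method that samples its blocks independently from a fixed distribution has a smaller constant, and $\pi^*$ is the only distribution that attains it. Arbitrary block selection can lower the constant by at most a factor of two (Theorem 4.1). No linear span assumption is made.
3. Under strong convexity, the same number $\Gamma$ gives the sharp constant in the $1/T^2$ rate for estimating $y$ with independent sampling (Theorem 5.2).

The first two results rest on one scalar averaging process. Run backward along the sampled blocks, it gives the optimal averaging weights. Run forward, it bounds the part of a hard problem that any method can have seen.

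Section 2 fixes the model and studies this process. Section 3 analyzes (1.4), and Section 4 proves the lower bounds. Section 5 treats strongly convex blocks, and Section 6 concludes.

## 2 Preliminaries

Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on the parameters of the problem class and on the sampling distribution. They never depend on the individual problem, its dimension or the number of steps.

### 2.1 The complexity model

Let $\mathcal P$ be the class of problems (1.1), of all dimensions, that satisfy (1.3). For $x\in\mathcal X$ put

$$\operatorname{Err}(x)=f(x)-f(x^*)+R\|r(x)\|,$$

and put $\operatorname{Err}(x)=+\infty$ otherwise. This is the variational inequality gap used in [4], taken at $x^*$ and maximized over multipliers of norm at most $R$. The saddle point inequality gives $\operatorname{Err}(x)\ge(R-\|\lambda^*\|)\|r(x)\|\ge0$.

A *method* knows $T$, the parameters of the class, and the data $A_i,b_i$. It makes $T$ calls $(i,z,\beta)$. Each call returns a solution of (1.2), selected by a fixed rule that is part of the problem. The calls and the output $\hat x$ are arbitrary measurable functions of the earlier answers and of a random seed. Parallel methods are included, with every subproblem counted.

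Let $\pi$ be a positive probability vector. A method is *$\pi$-sampled* if its first $p$ calls go to the blocks $1,\dots,p$ and all later blocks are independent draws from $\pi$. The draws are part of the seed, and $z$, $\beta$ and $\hat x$ remain arbitrary. Without the first sweep, some block would be missed with positive probability. Define

$$\mathcal E(T)=\inf_{\text{methods}}\ \sup_{\mathcal P}\ \mathbb E\operatorname{Err}(\hat x),$$

and define $\mathcal E_\pi(T)$ in the same way with $\pi$-sampled methods. We also set

$$\Gamma_\pi=\frac1\Gamma\sum_i\frac{d_i^2}{\pi_i}.$$

By the Cauchy–Schwarz inequality, $\Gamma_\pi\ge\Gamma$, with equality exactly when $\pi=\pi^*$.

The standard optimality condition for (1.2) reads as follows (see [4, Lemma 2.1]).

**Lemma 2.1** *Let $x_i^+$ solve (1.2) and put $g=\beta(z-u_i(x_i^+))$. Then $x_i^+$ minimizes $f_i-\langle g,u_i\rangle$ over $\mathcal X_i$. In particular,*

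$$f_i(x_i^+)-f_i(x_i^*)\le\langle g,u_i(x_i^+)-y_i\rangle.$$

In (1.4) we have $z=v_i^{k-1}+\lambda^{k-1}/\beta_i$, and hence $g=\lambda^k$.

### 2.2 An averaging process

Define the $p\times p$ matrix $Q$ by $Q_{ii}=d_i^2$ and $Q_{ij}=-D_i^2D_j^2/S$ for $i\ne j$. It is symmetric, its off-diagonal entries are negative, and $Q\mathbf 1=0$. Hence it is positive semidefinite. Direct calculation gives $(Qh)_i=D_i^2(h_i-w^Th)$ and

$$\sum_j\frac{Q_{ji}v_j}{D_j^2}=v_i\quad\text{if }\sum_jv_j=0,\qquad\sum_j\frac{Q_{ji}^2}{D_j^2}=d_i^2.\tag{2.1}$$

The last line of (1.4) is $v_j^k=v_j^{k-1}+Q_{ji}\delta^k/d_i^2$ for all $j$. By (2.1), if $\sum_jv_j=0$ and $v_j^+=v_j+Q_{ji}\delta/d_i^2$, then $\sum_jv_j^+=0$ and

$$\|v^+\|_D^2=\|v\|_D^2+\frac{2\langle v_i,\delta\rangle+\|\delta\|^2}{d_i^2}.\tag{2.2}$$

Fix a positive vector $c\in\mathbb R^p$ with $\sum_ic_i=\Gamma$. We take $c=d$ except in Section 5. For $h\in\mathbb R^p$, obtain $\Phi_i(h)$ by adding

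$$\frac{c_i-(Qh)_i}{d_i^2}$$

to the $i$th coordinate of $h$. Thus $h_i$ is replaced by a weighted average of the other coordinates plus $c_i/d_i^2$.

**Lemma 2.2** *Let $h^0=0$ and $h^k=\Phi_{i_k}(h^{k-1})$. The following statements hold, with constants that may depend on $c$.*

*(i) For every sequence of blocks, $0\le h^k-h^{k-1}\le C\mathbf 1$, $(Qh^k)_{i_k}=c_{i_k}$, and $\max_jh_j^k-\min_jh_j^k\le C$.*

*(ii) For every sequence of blocks, $\max_jh_j^k\le2k/\Gamma+O(1)$.*

*(iii) If all blocks except at most $2p$ prescribed ones are independent draws from $\pi$, then $\mathbb E\max_j|h_j^k-k/\Gamma_\pi|=O(\sqrt k)$.*

*(iv) If $c=d$ and all blocks are independent draws from $\pi^*$, then $\mathbb Eh^k=(k/\Gamma)\mathbf 1$.*

**Proof** (i) We show by induction that $Qh^k\le c$. If this holds before a step, then the increment is nonnegative. The step makes the $i_k$th inequality an equality and does not increase the other entries of $Qh$. Since the entries of $Qh^k$ sum to zero, we get $|(Qh^k)_j|\le\Gamma$. This bounds the increments and the numbers $h_j^k-w^Th^k$.

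(ii) Let $\alpha_l$ be the $l$th increment. At step $l$, the function $c^Th-\frac12h^TQh$ increases by $\frac12(d_{i_l}\alpha_l)^2$. Put $Z=d^Th^k=\sum_{l\le k}d_{i_l}\alpha_l$. Since $c$ and $d$ have the same sum, (i) and the Cauchy–Schwarz inequality give

$$Z^2\le k\sum_{l\le k}(d_{i_l}\alpha_l)^2\le2k\,c^Th^k\le2k(Z+C\Gamma).$$

Hence $Z\le2k+C\Gamma$. The number $Z/\Gamma$ is a weighted mean of the coordinates of $h^k$, so the claim follows from (i).

(iii) Put $Y_k=\sum_jd_j^2h_j^k/\pi_j$. Its increments are bounded. At a sampled step, their conditional mean is $\sum_j(c_j-(Qh^{k-1})_j)=\Gamma$. Orthogonality of martingale differences gives $\mathbb E|Y_k-k\Gamma|=O(\sqrt k)$. Now $Y_k/(\Gamma\Gamma_\pi)$ is a weighted mean of the coordinates, and (i) applies.

(iv) We have $\mathbb Eh_j^k-\mathbb Eh_j^{k-1}=\pi_j^*\big(d_j-(Q\,\mathbb Eh^{k-1})_j\big)/d_j^2$. This equals $1/\Gamma$ when $\mathbb Eh^{k-1}$ is a multiple of $\mathbf 1$, so the claim follows by induction. ∎

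## 3 Convergence analysis of the scheme (1.4)

We run (1.4) for $t$ steps. The choice of each $\tilde x^k$ may depend on $i_1,\dots,i_k$, but not on later blocks. Write $u^k=u_{i_k}(\tilde x^k)$ and $\Delta_k=f_{i_k}(\tilde x^k)-f_{i_k}(x_{i_k}^*)$.

### 3.1 Properties of the iterates

**Lemma 3.1** *The iterates of (1.4) satisfy*

$$\sum_{k=1}^t\mathbb E\frac{\Delta_k}{d_{i_k}}+\frac1{2R}\mathbb E\|\lambda^t\|^2\le\frac R2\|v^0-y\|_D^2.$$

**Proof** Let $V_k=\frac1{2R}\|\lambda^k\|^2+\frac R2\|v^k-y\|_D^2$ and $i=i_k$. By (2.2),

$$\begin{aligned}d_i(V_k-V_{k-1})&=-\langle\lambda^{k-1},\delta^k\rangle+\beta_i\langle v_i^{k-1}-y_i+\delta^k,\delta^k\rangle\\&=\langle\lambda^{k-1},v_i^{k-1}-y_i\rangle-\langle\lambda^k,u^k-y_i\rangle\\&\le\langle\lambda^{k-1},v_i^{k-1}-y_i\rangle-\Delta_k,\end{aligned}$$

where the last step uses Lemma 2.1. Divide by $d_i$. The first term on the right then has conditional expectation $\Gamma^{-1}\langle\lambda^{k-1},\sum_j(v_j^{k-1}-y_j)\rangle=0$. Summing over $k$ proves the lemma. ∎

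The weights $1/d_{i_k}$ do not give a telescoping sum for the constraint residual. We replace them by weights that do, and that have the same conditional means. Run the averaging process backward:

$$\rho^t=0,\qquad\rho^{k-1}=\Phi_{i_k}(\rho^k),\qquad\alpha_k=\rho^{k-1}_{i_k}-\rho^k_{i_k}=\frac1{d_{i_k}}-\frac{(Q\rho^k)_{i_k}}{d_{i_k}^2}.\tag{3.1}$$

**Lemma 3.2** *We have $\alpha_k\ge0$, $\ \mathbb E[\alpha_k\mid i_1,\dots,i_k]=1/d_{i_k}$, and*

$$\sum_{k=1}^t\alpha_ku^k=\sum_j\rho_j^0v_j^0-\frac{\lambda^t}R.\tag{3.2}$$

**Proof** Nonnegativity follows from Lemma 2.2(i). The vector $\rho^k$ depends only on $i_{k+1},\dots,i_t$, and $Q\,\mathbb E\rho^k=0$ by Lemma 2.2(iv). This gives the conditional mean. With $i=i_k$, we have

$$\sum_j\rho_j^{k-1}v_j^{k-1}-\sum_j\rho_j^kv_j^k=\alpha_kv_i^{k-1}-\frac{(Q\rho^k)_i}{d_i^2}\delta^k=\alpha_ku^k-\frac{\delta^k}{d_i}=\alpha_ku^k+\frac{\lambda^k-\lambda^{k-1}}R.$$

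Summing over $k$ gives (3.2). ∎

### 3.2 The ergodic estimate

The weights of block $j$ sum to $\rho_j^0$. Put $\Theta=\max\{t/\Gamma,\rho_1^0,\dots,\rho_p^0\}$ and output the convex combinations

$$\hat x_j=\frac1\Theta\Big((\Theta-\rho_j^0)x_j^0+\sum_{k:\,i_k=j}\alpha_k\tilde x^k\Big).\tag{3.3}$$

**Theorem 3.1** *For every problem in $\mathcal P$ and every $x^0\in\mathcal X$,*

$$\mathbb E\operatorname{Err}(\hat x)\le\frac\Gamma t\Big(\frac R2\big(1+\|v^0-y\|_D^2\big)+C\sqrt t\,\operatorname{Err}(x^0)\Big).$$

**Proof** By (3.2) and the definition of $v^0$,

$$\Theta\,r(\hat x)=\sum_j(\Theta-\rho_j^0)w_j\,r(x^0)-\frac{\lambda^t}R.$$

Together with the convexity of the $f_j$, this yields

$$\Theta\operatorname{Err}(\hat x)\le\sum_k\alpha_k\Delta_k+\|\lambda^t\|+\sum_j(\Theta-\rho_j^0)\big(f_j(x_j^0)-f_j(x_j^*)+w_jR\|r(x^0)\|\big).$$

The number $\Delta_k$ depends only on $i_1,\dots,i_k$, so $\mathbb E[\alpha_k\Delta_k]=\mathbb E[\Delta_k/d_{i_k}]$. Also, $\|\lambda^t\|\le\frac R2+\frac1{2R}\|\lambda^t\|^2$. By Lemma 3.1, the first two terms have total expectation at most $\frac R2(1+\|v^0-y\|_D^2)$.

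By Lemma 2.2(iv), $\mathbb E(\Theta-\rho_j^0)=\mathbb E\Theta-t/\Gamma$ for every $j$. This number is $O(\sqrt t)$ by Lemma 2.2(iii). Hence the last sum has expectation at most $C\sqrt t\operatorname{Err}(x^0)$. Finally, $\Theta\ge t/\Gamma$ and $\operatorname{Err}(\hat x)\ge0$. ∎

**Remark 3.1** The weights (3.1) depend only on the blocks. If the blocks are drawn in advance, (3.3) can be accumulated without storing the iterates.

### 3.3 The start-up phase and the upper bounds

We need a point $x^0$ with a small error whose targets are hardly farther from $y$ than the initial guess. The classical parallel decomposition method of Spingarn [18] provides one.

**Lemma 3.3** *Let $K$ be a positive integer and $\zeta\ge1$. For every problem in $\mathcal P$, $K$ deterministic sweeps over the blocks produce $x^0\in\mathcal X$ with*

$$\|v^0-y\|_D^2\le1+\zeta^{-2},\qquad\operatorname{Err}(x^0)\le\zeta R\sqrt S/K.$$

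**Proof** Put $\beta=\zeta R\sqrt S$, $\bar\lambda^0=0$ and $\bar v^0=0$. For $s=1,\dots,K$ and all $i$, compute

$$\begin{gathered}\bar x_i^s\in\arg\min\Big\{f_i(x_i)-\langle\bar\lambda^{s-1},u_i(x_i)\rangle+\frac\beta{2D_i^2}\|u_i(x_i)-\bar v_i^{s-1}\|^2\ \Big|\ x_i\in\mathcal X_i\Big\},\\ \bar v_i^s=u_i(\bar x_i^s)-w_ir(\bar x^s),\qquad\bar\lambda^s=\bar\lambda^{s-1}-\frac\beta Sr(\bar x^s).\end{gathered}$$

Lemma 2.1 applies with $g=\bar\lambda^s-\beta(\bar v_i^s-\bar v_i^{s-1})/D_i^2$. Sum over $i$, using $\sum_i\bar v_i^s=0$ and $w_i/D_i^2=1/S$. For every $\lambda$ we obtain

$$\begin{aligned}f(\bar x^s)-f(x^*)-\langle\lambda,r(\bar x^s)\rangle&\le\frac S\beta\langle\bar\lambda^{s-1}-\bar\lambda^s,\bar\lambda^s-\lambda\rangle+\beta\sum_i\frac{\langle\bar v_i^{s-1}-\bar v_i^s,\bar v_i^s-y_i\rangle}{D_i^2}\\&\le W_{s-1}-W_s,\end{aligned}$$

where $W_s=\frac S{2\beta}\|\bar\lambda^s-\lambda\|^2+\frac\beta2\|\bar v^s-y\|_D^2$. For $\lambda=\lambda^*$ the left side is nonnegative, so $\|\bar v^s-y\|_D^2\le1+\zeta^{-2}$.

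Let $x^0$ be the mean of the $\bar x^s$. Then $v^0$ is the mean of the $\bar v^s$, which proves the first bound. Averaging the inequality over $s$ and maximizing over $\|\lambda\|\le R$ proves the second. ∎

**Theorem 3.2** *Let $\chi=1-\sum_i(\pi_i^*)^2$. Then*

$$\mathcal E_{\pi^*}(T)\le\big(1+O(T^{-1/5})\big)\frac{R\Gamma}T,\qquad\mathcal E(T)\le\big(1+O(T^{-1/5})\big)\frac{\chi R\Gamma}T.$$

**Proof** Take $K=\lceil T^{4/5}\rceil$ and $\zeta=T^{1/10}$ in Lemma 3.3, so that $\operatorname{Err}(x^0)=O(T^{-7/10})$. For $t=O(T)$, Theorem 3.1 gives

$$\mathbb E\operatorname{Err}(\hat x)\le\big(1+O(T^{-1/5})\big)R\Gamma/t.\tag{3.4}$$

A $\pi^*$-sampled method proceeds as follows. Its first sweep yields a reserve point with error at most $R\sqrt S$, by Lemma 3.3 with $K=\zeta=1$. It then spends $T_0=\lceil2pK/\min_i\pi_i^*\rceil$ draws on the start-up phase, using a draw whenever it is the block needed next. Each draw is useful with conditional probability at least $\min_i\pi_i^*$. By Hoeffding's inequality, the phase fails to finish with probability exponentially small in $K$, and in that case the reserve point is returned. Otherwise the method runs (1.4) on the remaining $t=T-p-T_0$ draws, and (3.4) gives the first bound.

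For the second bound, observe that a step with $i_k=i_{k-1}=i$ needs no call. Indeed, $\tilde x^{k-1}$ minimizes $f_i-\langle\lambda^{k-1},u_i\rangle$ by Lemma 2.1 and makes the new penalty zero. Run the start-up phase directly and take $t=\lfloor(T-2pK)/\chi\rfloor$. The number of steps that need a call has mean at most $1+\chi t$. Its variance is $O(t)$, because nonadjacent indicators of $i_k\ne i_{k-1}$ are independent. It therefore exceeds $T-pK$ with probability $O(T^{-3/5})$. In that case return $x^0$, which adds $O(T^{-13/10})$ to (3.4). ∎

## 4 Lower complexity bounds

As in [19], we hide orthonormal directions by a random rotation. The sets are constructed differently: each block has its own chain of directions, and a call can advance that chain only to a level determined by all the other chains.

### 4.1 A family of hard problems

Fix an integer $M$, positive numbers $a_1,\dots,a_M$, a dimension $n>pM$, and orthonormal vectors $e_{j,s}\in\mathbb R^n$ for $1\le j\le p$ and $1\le s\le M$. For $\ell\in\Lambda=\{0,\dots,M-1\}^p$, let $P_\ell$ be the orthogonal projector onto the span of the $e_{j,s}$ with $s\le\ell_j$. Define

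$$y_i=\frac1{\sqrt\Gamma}\sum_{j,s}\frac{a_sQ_{ij}}{\sqrt{d_j}}\,e_{j,s},\qquad\psi=\frac1{\sqrt\Gamma}\sum_{j,s}\frac{\sqrt{d_j}}{a_s}\,e_{j,s}.$$

From $Q\mathbf 1=0$ and (2.1), we get $\sum_iy_i=0$ and

$$\|y\|_D^2=\sum_sa_s^2,\qquad\|\psi\|^2=\sum_sa_s^{-2},\qquad\langle\psi,y_i\rangle=0,\qquad\langle\psi,P_\ell y_i\rangle=\frac{(Q\ell)_i}\Gamma.\tag{4.1}$$

Let each of $\Lambda_1,\dots,\Lambda_p\subset\Lambda$ be closed under componentwise minima. This is the case whenever membership in $\Lambda_i$ is preserved by lowering coordinates other than the $i$th. For $\ell\in\Lambda_i$, put

$$C_i=\operatorname{conv}\big(\{y_i\}\cup\{P_{\ell'}y_i\mid\ell'\in\Lambda_i\}\big),\qquad C_i(\ell)=\operatorname{conv}\{P_{\ell'}y_i\mid\ell'\in\Lambda_i,\ \ell'\le\ell\}.$$

Since $P_\ell P_{\ell'}=P_{\min(\ell,\ell')}$, we have $P_\ell C_i\subset C_i(\ell)\subset C_i$.

We thicken these sets so that accidental small correlations with hidden directions reveal nothing. Let $|u|_1=\sum_{j,s}|\langle u,e_{j,s}\rangle|$. Each coordinate has a fixed sign on $C_i$, so $|\cdot|_1$ is affine there, and it is at most $|y_i|_1$. For $\varepsilon>0$ define

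$$\mathcal X_i=\big\{x\in\mathbb R^n\ \big|\ \|x-u\|+\varepsilon|u|_1\le\varepsilon|y_i|_1\text{ for some }u\in C_i\big\}.$$

Define $\mathcal X_i(\ell)$ in the same way from $C_i(\ell)$. These sets are compact and convex, with $y_i\in\mathcal X_i$ and $\mathcal X_i(\ell)\subset\mathcal X_i$. The set $\mathcal X_i(\ell)$ depends only on the vectors $e_{j,s}$ with $s\le\ell_j$.

Call $z\in\mathbb R^n$ *$\ell$-generic* if $|\langle z,e_{j,s}\rangle|\le\varepsilon\|z-P_\ell z\|$ whenever $s>\ell_j$. Scaling $z$ preserves this property.

**Lemma 4.1** *If $\ell\in\Lambda_i$ and $z$ is $\ell$-generic, then the projections of $z$ onto $\mathcal X_i$ and $\mathcal X_i(\ell)$ coincide.*

**Proof** For $u\in C_i$, write $u'=P_\ell u\in C_i(\ell)$ and $u''=u-u'$. Then

$$\langle z-u',u''\rangle=\langle z,u''\rangle\le\varepsilon\|z-P_\ell z\|\,|u''|_1\le\varepsilon\|z-u'\|\,|u''|_1.$$

Taking the inner product of $z-u$ with $z-u'$ shows that $\|z-u\|\ge\|z-u'\|-\varepsilon|u''|_1$. Since $|u|_1=|u'|_1+|u''|_1$, it follows that

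$$\|z-u\|+\varepsilon|u|_1\ge\|z-u'\|+\varepsilon|u'|_1.$$

The distance from $z$ to $\mathcal X_i$ is the positive part of $\min_{u\in C_i}(\|z-u\|+\varepsilon|u|_1)-\varepsilon|y_i|_1$, and likewise for $\mathcal X_i(\ell)$. The two distances are therefore equal. Uniqueness of the projection onto $\mathcal X_i$ completes the proof. ∎

Our hard problems have these sets $\mathcal X_i$, together with

$$A_i=I_n,\qquad b=b_i=0,\qquad f_i(x_i)=\frac{\mu_i}2\|x_i\|^2,\quad\mu_i\ge0.\tag{4.2}$$

A call $(i,z,\beta)$ returns the projection of $\beta z/(\beta+\mu_i)$ onto $\mathcal X_i$.

Consider a deterministic method with $T'$ calls. Suppose that every block sequence it can produce is assigned vectors $\ell^1\le\ell^2\le\cdots$, where $\ell^k\in\Lambda_{i_k}$ depends only on $i_1,\dots,i_k$. In the *truncated run*, call $k$ is answered with $\mathcal X_{i_k}(\ell^k)$ in place of $\mathcal X_{i_k}$. Let $\Omega$ be the event that, in this run, the point $z^k$ of call $k$ is $\ell^k$-generic for every $k$.

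**Lemma 4.2** *On $\Omega$, the actual run equals the truncated run. If $(e_{j,s})$ is a uniformly random orthonormal family, then*

$$\mathbb P(\Omega)\ge1-\frac{T'pM}{\varepsilon^2(n-pM)}.$$

**Proof** The first claim follows from Lemma 4.1 by induction.

For the second, fix a sequence of $k$ blocks and its vector $\ell=\ell^k$. The vectors $e_{j,s}$ with $s\le\ell_j$ determine whether the truncated run begins with this sequence. If it does, they also determine $z^k$. Given these vectors, every other $e_{j,s}$ is uniform on the unit sphere of their orthogonal complement. Hence the conditional mean of $\langle z^k,e_{j,s}\rangle^2$ is at most $\|z^k-P_\ell z^k\|^2/(n-pM)$.

By Markov's inequality, $z^k$ fails to be generic with conditional probability at most $pM/(\varepsilon^2(n-pM))$. Sum over the disjoint events given by the block sequences, and then over $k$. ∎

We also need a bound $H$ for the averaging process. Append the blocks $1,\dots,p$ to the $T$ blocks of a method, and let $h^k$ be the process of Lemma 2.2 for this sequence. Set

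$$H=\frac{2T}\Gamma+T^{3/4}\ \text{ for general methods},\qquad H=\frac T{\Gamma_\pi}+T^{3/4}\ \text{ for }\pi\text{-sampled methods}.\tag{4.3}$$

Call a seed *good* if $h^{T+p}\le H\mathbf 1$ whatever the answers are. For general methods and large $T$, all seeds are good by Lemma 2.2(ii). For $\pi$-sampled methods, a seed is good with probability $1-O(T^{-1/4})$, by Lemma 2.2(iii) and Markov's inequality.

### 4.2 The sharp constant

**Theorem 4.1** *Fix $p\ge2$ and $R,D_1,\dots,D_p>0$. In the model of Section 2.1, the following statements hold.*

*(i) $\displaystyle\lim_{T\to\infty}T\,\mathcal E_{\pi^*}(T)=R\Gamma$.*

*(ii) For every positive probability vector $\pi$, $\displaystyle\liminf_{T\to\infty}T\,\mathcal E_\pi(T)\ge R\Gamma_\pi$. This exceeds $R\Gamma$ unless $\pi=\pi^*$.*

*(iii) With $\chi=1-\sum_i(\pi_i^*)^2$,*

$$\tfrac12R\Gamma\le\liminf_{T\to\infty}T\,\mathcal E(T)\le\limsup_{T\to\infty}T\,\mathcal E(T)\le\chi R\Gamma.$$

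**Proof** The upper bounds are Theorem 3.2. For the lower bounds, fix a method and a large $T$, and take $H$ from (4.3) with $c=d$. For a positive integer $N$, choose

$$M=\lceil NH\rceil+1,\qquad a_s=M^{-1/2},\qquad\mu_i=0,\qquad\Lambda_i=\{\ell\in\Lambda\mid(Q\ell)_i\ge Nd_i-d_i^2\}.$$

Each $\Lambda_i$ is closed under minima, because $Q_{ij}<0$ for $j\ne i$. The problem (4.2) has the saddle point $(y,0)$, and (4.1) gives $\|y\|_D=1$ and $\|\psi\|=M$. So the problem belongs to $\mathcal P$.

Fix a good seed. After the method ends, append the calls $(j,\hat x_j,1)$ for $j=1,\dots,p$. Put $\ell^k=\lceil Nh^k\rceil$. These vectors are nondecreasing and lie in $\Lambda$. For $i=i_k$, Lemma 2.2(i) gives

$$(Q\ell^k)_i\ge N(Qh^k)_i+\sum_{j\ne i}Q_{ij}=Nd_i-d_i^2.$$

Thus $\ell^k\in\Lambda_{i_k}$, and Lemma 4.2 applies with $T'=T+p$.

Suppose that $\Omega$ occurs. If $\hat x\notin\mathcal X$, the error is infinite. Otherwise the appended call to block $j$ returns $\hat x_j$, so $\hat x_j\in\mathcal X_j(\ell^{T+j})$. This point is within $\varepsilon|y_j|_1$ of $C_j(\ell^{T+j})$, and (4.1) gives

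$$\langle\psi,\hat x_j\rangle\ge\frac{Nd_j-d_j^2}\Gamma-M\varepsilon|y_j|_1.$$

Summing over $j$ and dividing by $\|\psi\|=M$, we obtain

$$\frac{\operatorname{Err}(\hat x)}R=\Big\|\sum_j\hat x_j\Big\|\ge\frac{N-\Gamma^{-1}\sum_jd_j^2}M-\varepsilon\sum_j|y_j|_1.$$

Choose $N$ large and then $\varepsilon$ small, so that the right side is arbitrarily close to $1/H$. Then choose $n$ large, so that $\mathbb P(\Omega)$ is arbitrarily close to one.

The error is always nonnegative, and the seed is independent of the orthonormal family. Averaging over both shows that

$$\sup_{\mathcal P}\mathbb E\operatorname{Err}(\hat x)\ge\big(1-O(T^{-1/4})\big)\frac RH.$$

Substituting (4.3) proves all the lower bounds. ∎

**Remark 4.1** For $p=2$ we have $d_1=d_2$ and $\chi=1/2$, so the two bounds in (iii) agree. Hence the factor $1/2$ cannot be improved uniformly in $p$. For three blocks with equal scales, the bounds in (iii) differ by the factor $4/3$.

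**Remark 4.2** The hard problems have $f=0$ and $A_i=I_n$. The lower bounds therefore hold for the constraint violation term alone. They also cover subproblems with proximal terms such as $\|A_i(x_i-x_i^k)\|^2$ or $\|x_i-x_i^k\|^2$, as in [4] and in linearized ADMM, since these reduce to (1.2).

## 5 Extension to the strongly convex case

Fix $\mu>0$ and put $\mu_i=\mu/D_i^2$. Let $\mathcal P_\mu$ consist of the problems in $\mathcal P$ for which every $f_i(x_i)-\frac{\mu_i}2\|A_ix_i\|^2$ is convex. The vector $y$ is then unique, and we ask for an estimate $\hat v$ of it. Let $\mathcal D(T)$ and $\mathcal D_\pi(T)$ be the minimax values of $\mathbb E\|\hat v-y\|_D^2$ over $\mathcal P_\mu$, for general and for $\pi$-sampled methods.

### 5.1 An accelerated scheme

Following the idea of [8], we let the penalties grow. Put $\kappa=\max_i\mu_id_i$ and $\eta_0=2\kappa$. Let $\eta_k>\eta_{k-1}$ be the solution of

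$$\eta_k^2-\eta_{k-1}^2=\frac{2\mu\gamma_k}\Gamma,\qquad\gamma_k=\eta_k-\kappa.\tag{5.1}$$

The differences $\eta_k-\eta_{k-1}=2\mu\gamma_k/(\Gamma(\eta_k+\eta_{k-1}))$ lie between $\mu/(2\Gamma)$ and $2\mu/\Gamma$. Hence $\eta_k\to\infty$, the differences tend to $\mu/\Gamma$, and $\eta_k/k\to\mu/\Gamma$.

At step $k$, draw $i=i_k$ from $\pi^*$. Compute $\tilde x^k$ and $\delta^k$ as in (1.4), but with the penalty $\beta=\eta_k/d_i-2\mu_i>0$. Then set

$$\lambda^k=\lambda^{k-1}-\frac{\gamma_k}{d_i}\delta^k,\qquad v_j^k=v_j^{k-1}+\frac{\gamma_k}{\eta_k}\frac{Q_{ji}}{d_i^2}\delta^k\quad(j=1,\dots,p).\tag{5.2}$$

**Theorem 5.1** *For a problem in $\mathcal P_\mu$, start (5.2) from $\lambda^0=0$ and any $v^0$ with zero sum. Then*

$$\mathbb E\|v^t-y\|_D^2\le\frac{R^2+4\kappa^2\|v^0-y\|_D^2}{\eta_t^2}.$$

**Proof** Write $\lambda'=\lambda^{k-1}-\lambda^*$, $v'=v^{k-1}-y$ and $\delta=\delta^k$. Let $V_k=\|\lambda^k-\lambda^*\|^2+\eta_k^2\|v^k-y\|_D^2$. By (2.2),

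$$V_k-V_{k-1}=(\eta_k^2-\eta_{k-1}^2)\|v'\|_D^2+\frac{2\gamma_k}{d_i}\Big[-\langle\lambda',\delta\rangle+\frac{\eta_k}{d_i}\langle v_i',\delta\rangle+\frac{\gamma_k}{d_i}\|\delta\|^2\Big].$$

Over $\mathcal X_i$, the point $\tilde x^k$ minimizes $f_i-\langle\lambda^{k-1}-\beta\delta,u_i\rangle$, and $x_i^*$ minimizes $f_i-\langle\lambda^*,u_i\rangle$. Adding the two strong convexity inequalities gives

$$\langle\lambda'-\beta\delta,v_i'+\delta\rangle\ge\mu_i\|v_i'+\delta\|^2.$$

Since $\beta+2\mu_i=\eta_k/d_i$ and $\beta+\mu_i\ge\gamma_k/d_i$, the bracket is at most $\langle\lambda',v_i'\rangle-\mu_i\|v_i'\|^2$. So the second term of $V_k-V_{k-1}$ has conditional expectation at most $-(2\mu\gamma_k/\Gamma)\|v'\|_D^2$. By (5.1), $\mathbb EV_k\le\mathbb EV_{k-1}$, and the theorem follows. ∎

### 5.2 Optimality

**Theorem 5.2** *Fix $p\ge2$ and $R,\mu,D_1,\dots,D_p>0$. For every positive probability vector $\pi$,*

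$$\lim_{T\to\infty}T^2\mathcal D_{\pi^*}(T)=\Big(\frac{R\Gamma}\mu\Big)^2,\qquad\liminf_{T\to\infty}T^2\mathcal D_\pi(T)\ge\Big(\frac{R\Gamma_\pi}\mu\Big)^2,\qquad\liminf_{T\to\infty}T^2\mathcal D(T)\ge\Big(\frac{R\Gamma}{2\mu}\Big)^2.$$

**Proof** For the upper bound, run (5.2) for $\lceil\sqrt T\rceil$ steps from $v^0=0$. By Theorem 5.1, the resulting targets $v$ satisfy $\mathbb E\|v-y\|_D^2=O(1/T)$. Restart the scheme from these targets with multiplier zero, and use the remaining $T-o(T)$ draws. Theorem 5.1 now gives the bound $(1+o(1))(R\Gamma/(\mu T))^2$.

We prove the lower bounds in three steps.

**(Step I) The problem.** Put

$$\nu_{ij}=\frac{Q_{ij}^2}{\Gamma D_i^2d_j},\qquad c_i=\Gamma\sum_j\nu_{ij}.$$

By (2.1), $\sum_ic_i=\Gamma$. Use this $c$ in the averaging process, and take $H$ from (4.3). Fix a positive integer $J$ and set

$$\theta=\frac{e^J-1}H,\qquad a=\frac{(1-e^{-J})^2R}{\mu H}.$$

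We take $T$ large, and then an integer $N$ large. Let $M=NJ+1$, and define $a_1,\dots,a_M$ by

$$\sum_{s>l}a_s^2=a^2e^{J-l/N}\qquad(0\le l\le NJ).$$

Then $a_M=a$ and $\|y\|_D^2=a^2e^J\le1$. For $s<M$ we have $a_s^2=a^2e^{J-s/N}(e^{1/N}-1)$, so $a^2\|\psi\|^2/N^2\to1-e^{-J}$ as $N\to\infty$. Hence $\lambda^*=-Ra\psi/N$ has norm at most $R$.

For $\ell\in\Lambda$, we have $\mu_i\|y_i-P_\ell y_i\|^2=\mu a^2\sum_j\nu_{ij}e^{J-\ell_j/N}$. Together with (4.1), this gives

$$\langle\mu_iy_i-\lambda^*,P_\ell y_i-y_i\rangle=\frac{Ra}\Gamma\,G_i(\ell/N),\qquad G_i(\xi)=(Q\xi)_i-(1-e^{-J})\Gamma\theta\sum_j\nu_{ij}e^{-\xi_j}.\tag{5.3}$$

Let $\Lambda_i=\{\ell\in\Lambda\mid G_i(\ell/N)>0\}$. Since $\theta$ is small, $G_i$ decreases in $\xi_j$ on $\{\xi\ge0\}$ for each $j\ne i$. So $\Lambda_i$ is closed under minima.

For small $\varepsilon$, chosen independently of $n$ and of the orthonormal family, we have

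$$\langle\mu_iy_i-\lambda^*,u-y_i\rangle\ge\varepsilon\|\mu_iy_i-\lambda^*\|\,(|y_i|_1-|u|_1)\qquad(u\in C_i).$$

Indeed, both sides are affine on $C_i$ and vanish at $y_i$, while the left side is positive at the finitely many other generators by (5.3). It follows that $\langle\mu_iy_i-\lambda^*,x-y_i\rangle\ge0$ for all $x\in\mathcal X_i$. Thus $(y,\lambda^*)$ is a saddle point of (4.2), and this problem belongs to $\mathcal P_\mu$.

**(Step II) The revealed directions.** Fix a good seed and put $\xi_j^k=\log(1+\theta h_j^k)\in[0,J]$. Let $i=i_k$ and $\theta'=\theta/(1+\theta h_i^k)$, so that $\theta e^{-J}\le\theta'\le\theta$. By Lemma 2.2(i),

$$\xi_j^k-\xi_i^k=\theta'\big(h_j^k-h_i^k+O(\theta)\big),\qquad\theta e^{-\xi_j^k}=\theta'\big(1+O(\theta)\big).$$

Since $Q\mathbf 1=0$ and $(Qh^k)_i=c_i$, we obtain, for large $T$,

$$G_i(\xi^k)=\theta'\big(e^{-J}c_i+O(\theta)\big)\ge\tfrac12\theta e^{-2J}c_i.$$

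For large $N$, the nondecreasing vectors $\ell^k=\lceil N\xi^k\rceil$ therefore lie in $\Lambda_{i_k}$, and Lemma 4.2 applies.

**(Step III) The error.** The truncated run never uses the vectors $e_{j,M}$. Changing the sign of all of them preserves their distribution, the event $\Omega$, and the output on $\Omega$. It reverses the component of $y$ along these vectors, which has squared $D$-norm $a_M^2=a^2$. By the parallelogram law, the mean of $\|\hat v-y\|_D^2$ over the two signs is at least $a^2$ on $\Omega$.

Letting $n\to\infty$ and averaging over the seeds gives

$$\sup_{\mathcal P_\mu}\mathbb E\|\hat v-y\|_D^2\ge\big(1-O(T^{-1/4})\big)(1-e^{-J})^4\Big(\frac R{\mu H}\Big)^2.$$

Substitute (4.3), and let first $T$ and then $J$ tend to infinity. ∎

## 6 Conclusion and discussion

The symmetric ADMM extends to any number of blocks, with full multiplier steps and without proximal terms, once the blocks are sampled and the targets are redistributed as in (1.4). With the start-up phase and the output (3.3), it has the smallest possible leading constant among methods that sample their blocks independently from a fixed distribution. Within that model, no choice of step sizes, proximal coefficients or correction steps can improve the leading worst-case term. The accelerated variant has the same property for strongly convex blocks.

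The optimal probabilities are proportional to $\sqrt{Q_{ii}}$, which parallels the square-root sampling used in accelerated coordinate descent [2]. Our search for the weights (3.1) was guided by the subspace-search viewpoint of Drori and Taylor [12], although the proofs do not use it.

The results have the following limits. They are asymptotic in $T$ for fixed $p$, and the lower bounds use a dimension that grows with $T$. Without strong convexity, we bound the averaged output and make no claim that the iterates converge. For unrestricted block orders and $p\ge3$, Theorem 4.1 locates the constant only within the factor $2\chi<2$. Closing this gap, and finding the sharp constant when several sampled blocks are solved in parallel, are natural next problems.
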